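# Proving the Parsimony of Canonical Sequence Decompositions by Random Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on peptide sequences can be written as a sum of sequence features in many ways. Dai, Huisman, Birnbaum and Gifford proved that one recursively defined choice, the canonical decomposition, is maximally parsimonious. We give a short, self-contained proof that computes one expectation, over a random sequence and a mutated copy of it, in two ways. The required orthogonality is then read off from the degree of a polynomial. This replaces the induction, inclusion–exclusion or projection calculus of earlier proofs. We also give a short proof of the same authors' theorem that round survival rates exist and are unique.

## 1 Introduction

Models of peptide MHC binding assign weights to residues and to combinations of residues. Different weights can describe the same function, so a convention is needed before they can be interpreted. Dai et al. [2] choose weights by a recursion on conditional means. Their central interpretability result, Theorem 3 of [2], says that this choice minimizes the variance at the highest order, then at the next highest, and so on.

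Their decomposition is the classical one of Hoeffding [5] and Efron and Stein [3]. In sequence modelling it also appears as the zero-sum gauge [11] and in reference-free analysis [10]. Parsimony rests on the fact that each order is orthogonal to all lower order features. However, the usual proofs reach this fact indirectly. They form a function for each of the $2^n$ sets of positions, and analyze these functions by induction [2, 9], by a product basis and inclusion–exclusion [8], or by commuting projections [1, 6].

In this work we obtain the orthogonality directly from the recursion, for all orders at once. Our tool is the standard noise operator, whose expansion by order (equation 6 below) is known, as is its derivation from a random set of positions [8, Section 8.3]. That expansion normally comes after orthogonality has been established. Our contribution is to put it first and deduce orthogonality by counting degrees. We know of no earlier proof arranged in this way. The closing comparison of variances follows the idea of Lemma 5 of [2].

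We also treat Theorem 1 of [2], the other result there with a long proof. No cited result is assumed in either argument.

## 2 Interpreting Decompositions through Mutation

### 2.1 Preliminaries

Let $S$ be uniform on $\Sigma^n$, where $\Sigma$ is a finite alphabet. Write $\mathbb{1}_{i=c}$ for the indicator that a sequence has letter $c$ at position $i$. A *sequence feature* is a product

$$q=\prod_{i\in A}\mathbb{1}_{i=c_i},\qquad A\subseteq\{1,\dots,n\}. \tag{1}$$

It *occupies* the set $\operatorname{pos}(q)=A$ and has *order* $|A|$. The empty product is the constant 1. We write $q'\preceq q$ if $q'$ is obtained by deleting zero or more factors of $q$.

A *decomposition* $D$ gives each feature a real coefficient $D(q)$. Its order $k$ component, and the variance of that component, are

$$f_{D_k}=\sum_{q\text{ of order }k}D(q)\,q,\qquad v_k(D)=\operatorname{var}[f_{D_k}(S)].$$

It is a decomposition *of* $f$ if $\sum_{k=0}^n f_{D_k}=f$.

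**Definition 1.** *$D$ is at least as parsimonious as $D'$ if, whenever $v_k(D)>v_k(D')$, some $k'>k$ has $v_{k'}(D)<v_{k'}(D')$.*

Equivalently, either all the variances agree, or $D$ has the smaller variance at the highest order where they differ. This is Definition 1 of [2] with one misprinted subscript restored (see section 4.2).

### 2.2 The Canonical Decomposition is Maximally Parsimonious

The *canonical decomposition* $C$ of $f:\Sigma^n\to\mathbb{R}$ is specified by

$$\sum_{q'\preceq q}C(q')=E[f(S)\mid q(S)=1]\qquad\text{for every feature }q. \tag{2}$$

These are equations 13 and 14 of [2], with the coefficients collected on one side.

**Theorem 1 (Theorem 3 of [2]).** *For every $f:\Sigma^n\to\mathbb{R}$, equation 2 determines exactly one $C$. This $C$ is a decomposition of $f$, and it is at least as parsimonious as every decomposition $D$ of $f$.*

The idea is to keep each letter of a sequence with probability $\rho$ and redraw it otherwise. On average, this multiplies the order $k$ component of $C$ by $\rho^k$. A feature of lower order sees fewer than $k$ of the coin flips, so its covariance with the mutated function has no $\rho^k$ term. Appendix A contains the full argument.

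## 3 Recovering Round Survival Rates from Read Vectors

In the display model of [2] there are $r\ge1$ rounds and a finite set $P$ of peptides with nonzero read vectors $(k_{s,0},\dots,k_{s,r})$. The parameters $\theta$ are $z_i,\alpha_i,c_s>0$ and the round survival proportions $p_s=\mathrm{RSP}_s\ge0$. With $0^0=1$, the expected read counts are

$$\lambda_{s,i}=b_i\,c_s\,p_s^i,\qquad b_i=z_i\prod_{j=0}^i\alpha_j. \tag{3}$$

Counts are Poisson and $\ln c_s$ has a standard Gaussian prior. Up to a constant factor, the objective is

$$\mathcal L(\theta)=\prod_{s\in P}\left(e^{-(\ln c_s)^2/2}\prod_{i=0}^r\frac{\lambda_{s,i}^{k_{s,i}}e^{-\lambda_{s,i}}}{k_{s,i}!}\right). \tag{4}$$

**Theorem 2 (Theorem 1 of [2]).** *If some peptide has a positive count at every index, then $\mathcal L$ attains its maximum. For each $s\in P$, all maximizers give the same round survival rate $z_1\alpha_0\alpha_1p_s$.*

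Two maximizers with different rates would be beaten by their geometric mean. This is the classical concavity argument for log-linear models [4, 7], written multiplicatively. Appendix B contains the details.

## 4 Results and Discussion

### 4.1 A Degree Count Replaces the Analysis of Positional Functions

Most of the proof of parsimony in [2] is its Lemma 6, an induction that rearranges fourfold sums over features and sets of positions. Here equation 7 does that work.

The shortest alternatives we know are the direct induction in [9] and the projection argument in [1, 6]. The latter expands $\prod_i(E_i+(I-E_i))$, where $E_i$ averages out position $i$, and the resulting pieces must then be matched with the recursion. Both routes show that each of the $2^n$ pieces averages to zero in each of its own positions. They then convert this to orthogonality by finding a position that the other function ignores, and finally regroup the pieces by order.

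Those routes give finer information, since they also separate pieces of the same order. Parsimony does not need that information, and our proof omits all of these steps. A single identity supplies both soundness and orthogonality.

For Theorem 2, the geometric mean makes sense even when $p_s=0$. The uniqueness proof therefore needs no change of variables, no separate class of peptides with zero rate, and no strict concavity lemma. It also shows that the hypothesis on read counts is needed only for existence.

### 4.2 Parsimony Must Compare Components of the Same Order

The final inequality in Definition 1 of [2] is printed as $v_k(D)<v_{k'}(D')$. The proof in [2] compares equal orders, as our Definition 1 does, and the theorem fails under the printed subscript.

To see this, take $\Sigma=\{-1,1\}$, $n=2$ and $f(s)=s_1$, so that $v_1(C)=1$. Since $s_1=\sum_{a,b}a\,\mathbb{1}_{1=a}\mathbb{1}_{2=b}$, there is a decomposition $D$ of $f$ with $f_{D_1}=f_{D_2}=s_1/2$. Then $v_1(C)$ exceeds both $v_1(D)=1/4$ and $v_2(D)=1/4$.

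## 5 Conclusion

We have derived the parsimony of the canonical decomposition from the degree of a polynomial in the mutation parameter, and the uniqueness of round survival rates from one identity for geometric means. The first proof also identifies all ties: a decomposition of $f$ is maximally parsimonious exactly when each of its components differs from the canonical one by a constant.

# Appendix

## A Proof of Theorem 1 (Parsimony by mutation)

Equation 2 gives $C(q)$ in terms of coefficients of lower order, so it has exactly one solution.

**Soundness.** Let $\rho\in[0,1]$ and let $T$ be uniform on $\Sigma^n$. Form a set $K$ by including each position independently with probability $\rho$. Obtain $S$ from $T$ by keeping the letters in $K$ and redrawing the others independently and uniformly.

Given $K$, the letters of $S$ and the discarded letters of $T$ are all independent and uniform. Hence $S$ is uniform and independent of $K$. Moreover, given $K$ and $S$, the sequence $T$ is uniform among those that agree with $S$ on $K$. Equation 2, applied to the feature that occupies $K$ and matches $S$, therefore reads

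$$E[f(T)\mid K,S]=\sum_{q:\ \operatorname{pos}(q)\subseteq K}C(q)\,q(S). \tag{5}$$

A given set of $k$ positions lies in $K$ with probability $\rho^k$. Averaging over $K$ gives

$$E[f(T)\mid S]=\sum_{k=0}^n\rho^k f_{C_k}(S). \tag{6}$$

At $\rho=1$ we have $T=S$, so $C$ is a decomposition of $f$.

**Orthogonality.** Let $q$ be a feature as in equation 1. We compute $E[f(T)q(S)]$ by conditioning on $S$, and again by conditioning on $T$, given which the letters of $S$ are independent:

$$\sum_{k=0}^n\rho^k\,E[f_{C_k}(S)\,q(S)]
=E\left[f(T)\prod_{i\in A}\left(\rho\,\mathbb{1}_{i=c_i}(T)+\frac{1-\rho}{|\Sigma|}\right)\right]. \tag{7}$$

This holds for all $\rho\in[0,1]$, and the right side is a polynomial in $\rho$ of degree at most $|A|$. So $E[f_{C_k}(S)q(S)]=0$ whenever $k>|A|$. This includes $q=1$. Thus for $k\ge1$, the component $f_{C_k}$ has mean zero and is uncorrelated with every linear combination of features of order below $k$.

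**Parsimony.** Let $D$ be any decomposition of $f$. The differences $d_j=f_{D_j}-f_{C_j}$ sum to zero. If they are all constant, then $C$ and $D$ have the same variances.

Otherwise let $k$ be the largest index with $d_k$ nonconstant. Then $k\ge1$, and the variances agree above order $k$. Also $d_k$ equals $-\sum_{j<k}d_j$ plus a constant, so it is uncorrelated with $f_{C_k}$. Therefore

$$v_k(D)=v_k(C)+\operatorname{var}[d_k(S)]>v_k(C).$$

In both cases $C$ is at least as parsimonious as $D$. ∎

## B Proof of Theorem 2 (Survival rates by geometric means)

**Uniqueness.** Let $\theta$ and $\theta'$ be maximizers. Their common value is positive, because $\mathcal L>0$ when every parameter is 1. Their coordinatewise geometric mean $\theta''$ is an allowed parameter vector. Each $\lambda_{s,i}$ is a monomial in the parameters, so $\lambda''_{s,i}=\sqrt{\lambda_{s,i}\lambda'_{s,i}}$. Substituting into equation 4 gives

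$$\frac{\mathcal L(\theta'')^2}{\mathcal L(\theta)\mathcal L(\theta')}
=\exp\left(\sum_{s,i}\Big(\sqrt{\lambda_{s,i}}-\sqrt{\lambda'_{s,i}}\Big)^2+\frac14\sum_s(\ln c_s-\ln c'_s)^2\right). \tag{8}$$

The left side is at most 1, so every square vanishes. Hence $z_1\alpha_0\alpha_1p_s=\lambda_{s,1}/c_s$ is the same at $\theta$ and $\theta'$.

**Existence.** The $b_i$ can take any positive values, so we regard $\mathcal L$ as a continuous function of $(b,c,p)$. Let $t$ be a peptide whose counts are all positive. Wherever $\mathcal L>0$ we have $p_t>0$. Replacing each $p_s$ by $p_s/p_t$ and each $b_i$ by $b_ip_t^i$ preserves $\mathcal L$, so we may fix $p_t=1$.

Let $\varepsilon>0$ be the value of $\mathcal L$ when every parameter is 1. Each Gaussian or Poisson factor in equation 4 is at most 1, so each is at least $\varepsilon$ on the set $\{\mathcal L\ge\varepsilon\}$. A Gaussian factor tends to zero as $c_s\to0$ or $c_s\to\infty$. A Poisson factor tends to zero as its mean tends to infinity, and also as its mean tends to zero if its count is positive. So there is an $M>1$ such that, on this set,

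$$c_s,\ \lambda_{t,i}\in[M^{-1},M]\quad\text{and}\quad\lambda_{s,i}\le M\qquad\text{for all }s,i.$$

It follows that $b_i=\lambda_{t,i}/c_t\in[M^{-2},M^2]$ and $p_s=\lambda_{s,1}/(b_1c_s)\in[0,M^4]$. The nonempty set $\{\mathcal L\ge\varepsilon\}$ thus lies in a compact box of allowed parameters. The maximum of $\mathcal L$ on that box is a global maximum. ∎
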